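# Nearly Minimax Risk Bounds for Semantic Centroids in Regularized Word Mover's Distance Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RWMD-CC method of Li, Ouyang and Li classifies a short text by its nearest category centroid under the regularized word mover's distance (RWMD). With $D$ training documents, $L$ categories and $V$ words, its known excess risk bound grows like $VL^{3/2}$ and contains a term that does not vanish with $D$. We remove this term and reduce the dependence on $V$ to a polylogarithm. For documents of at most $s$ distinct words, the new bound is at most $s^{3/2}\sqrt{L/D}$ up to logarithms, for every regularization level. We also prove a lower bound for all learning algorithms. For large vocabularies and weak regularization, the two bounds match up to logarithms and a factor $s^{o(1)}$. The resulting minimax rate has three regimes, and in the middle one it decays only like $D^{-1/4}$. In particular, regularization can raise the minimax excess risk by a factor $s^{1-o(1)}$ over that of the exact word mover's distance.

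## CCS CONCEPTS

• **Theory of computation → Sample complexity and generalization bounds**.

## KEYWORDS

Short Texts; Regularized Word Mover's Distance; Centroid Classifier; Minimax Rate; Locally Decodable Codes

**Table 1:** Excess risk bounds for costs in $[0,1]$, fixed $\eta$ and fixed confidence. The first row takes the centroid logits in a fixed box. Here $K=\min\{s,e^\lambda\}$, and $A\in[1,2K]$ is the factor in Eq.3.

| Result | Order of the bound |
|---|---|
| Upper bound of [13] | $VL^{3/2}/\sqrt D+L^{3/2}(\log V)/\lambda$ |
| Upper bound, Theorem 3.1 | $A\sqrt{LK/D}\cdot\log^3(2LV)$ |
| Lower bound, in the range of Theorem 3.2 | $A\sqrt{LK/D}\cdot s^{-o(1)}$ |

## 1 INTRODUCTION

Queries, titles and posts use a handful of words from a large vocabulary. Two such texts on the same topic often have no word in common, so it is natural to compare them by optimal transport. Li, Ouyang and Li [13] built the classifier RWMD-CC on this idea. It learns one distribution over words per category by minimizing a margin loss under the RWMD.

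Their Theorem 3.1 bounds the excess risk of this method, but leaves two difficulties. First, the bound is linear in the vocabulary size and gains nothing from the shortness of the texts. Second, the proof replaces the RWMD by the unregularized distance. This costs an additive term of order $L^{3/2}(\log V)/\lambda$, so the bound does not give consistency at a fixed regularization parameter $\lambda$.

We analyze the RWMD directly. The obstacle is that the RWMD is the transport cost of the entropic plan, and not the optimal value of the entropic problem. The optimal value is Lipschitz in the marginals with a constant free of $s$ and $\lambda$, whereas the transport cost can magnify small perturbations. We bound this magnification and show that it really occurs in the learning problem.

Our contributions are the following.

- We prove an excess risk bound with no constant term. It holds for every cost matrix and every $\lambda$, is polylogarithmic in $V$ for short texts, and has square-root dependence on $L$ up to logarithms.
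- We prove a nearly matching lower bound for every algorithm that outputs centroids. It uses a metric cost on a vocabulary of polynomial size.
- We identify a $D^{-1/4}$ regime and a polynomial statistical gap between the regularized and the exact distance.

## 2 PRELIMINARIES

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Logarithms are natural, $H$ denotes entropy, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

### 2.1 Regularized Word Mover's Distance

Let $\Delta^{\mathcal V}$ be the simplex on a vocabulary of $V\ge2$ words. Let $C$ be a nonnegative cost matrix with largest entry $\|C\|_\infty>0$, and let $\Pi(p,q)$ be the set of couplings of $p$ and $q$. As in [5, 13], the RWMD is

$$W_C^\lambda(p,q)=\langle\gamma,C\rangle,\qquad \gamma=\arg\min_{\gamma'\in\Pi(p,q)}\ \langle\gamma',C\rangle-\tfrac1\lambda H(\gamma').\tag{1}$$

We call $\gamma$ the *plan* of $(p,q)$. The exact word mover's distance (WMD) is denoted by $W_C^\infty$.

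### 2.2 Basic Properties

**(P1)** A coupling is the plan if and only if $\gamma_{ij}=p_iq_je^{f_i+g_j-\lambda C_{ij}}$ for some vectors $f,g$ [5].

**(P2)** Words of $q$ that have identical costs from every word of $p$ can be merged without changing the RWMD. This follows from (P1).

**(P3)** For $b>0$, $W^\lambda_{a+bC}=a+bW_C^{b\lambda}$.

**(P4)** If $p$ has at most $s$ words, then $0\le W_C^\lambda(p,q)-W_C^\infty(p,q)\le(\log s)/\lambda$. Indeed, every coupling has entropy in $[H(q),H(q)+\log s]$.

## 3 RISK BOUNDS FOR THE CENTROID CLASSIFIER

We first recall the learning problem and then state the two bounds. The proofs are in Appendices A and B.

### 3.1 Formulation

The sample $S=\{x_d,y_d\}_{d=1}^D$ is i.i.d. Each document $x_d\in\Delta^{\mathcal V}$ has at most $s\le V$ nonzero entries, and $y_d\in\{1,\dots,L\}$ with $L\ge2$. The choice $s=V$ allows arbitrary documents. For centroids $\theta=(\theta_1,\dots,\theta_L)\in(\Delta^{\mathcal V})^L$ and $\eta\ge1$, the risk of [13] is

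$$R(\theta)=\mathbb E\,\phi\Big(W_C^\lambda(x,\theta_y)-\min_{l\ne y}W_C^\lambda(x,\theta_l)\Big),\qquad\phi(z)=\max\{z,\eta z\}.\tag{2}$$

Its empirical version is $\hat R_S$. As in the RWMD-CC algorithm, the centroids are vectors that do not depend on the document. The fixed word reweighting of [13] does not enlarge supports, so we absorb it into $x$ and $\theta$.

Put $\kappa=\lambda\|C\|_\infty$, $\bar\kappa=\max\{\kappa,1\}$ and $K=\min\{s,e^\kappa\}$. Our rate is

$$\Psi=\sqrt{\frac{LK}{D}}\;A\Big(\min\Big\{V,\frac DL\Big\}\Big),\qquad A(n)=1+\min\Big\{\frac K{\bar\kappa},\Big(\frac n{K\bar\kappa^2}\Big)^{1/4}\Big\}.\tag{3}$$

### 3.2 Generalization Error

**Theorem 3.1.** *Let $\Theta\subseteq(\Delta^{\mathcal V})^L$ be arbitrary, and let $\hat\theta$ minimize $\hat R_S$ over $\Theta$. For every $\lambda>0$ and $\tau\in(0,1)$, with probability at least $1-\tau$,*

$$R(\hat\theta)-\inf_{\theta\in\Theta}R(\theta)\ \lesssim\ \eta\|C\|_\infty\left(\Psi\log^3(2LV)+\sqrt{\frac{\log(2/\tau)}D}\right).$$

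**Remark.** We always have $\Psi\le2\min\{K^{3/2},\sqrt V\}\sqrt{L/D}$. Thus the empirical risk minimizer is consistent at every fixed $\lambda$. Even for unrestricted documents, the factor $VL^{3/2}$ of [13] becomes $\sqrt{VL}$ up to logarithms. The theorem also holds for the exact WMD, with $\Psi=\sqrt{Ls/D}$.

### 3.3 Minimax Lower Bound

Let $\Lambda=\exp\sqrt{\log(3s)\log\log(3s)}$, so that $\Lambda=s^{o(1)}$.

**Theorem 3.2.** *There are absolute constants $c_1,c_2$ with the following property. Fix $s\ge1$, $L\ge2$, $\eta\ge1$, $\lambda$ and a value of $\|C\|_\infty$, and suppose that*

$$\kappa\ge c_1\log(2s),\qquad V\ge2Ls^6,\qquad D\ge Ls.$$

*Then there is a metric $C$ on $V$ words with that diameter such that, for every possibly randomized algorithm with output $\hat\theta\in(\Delta^{\mathcal V})^L$, some distribution of labeled documents of at most $s$ words gives*

$$\mathbb E\,R(\hat\theta)-\inf_{\theta\in(\Delta^{\mathcal V})^L}R(\theta)\ \ge\ \Lambda^{-c_2}\,\|C\|_\infty\Psi.$$

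**Remark.** In this range and for fixed $\eta$, the minimax excess risk for the worst metric is $\|C\|_\infty\Psi$ up to a factor $\Lambda^{O(1)}\log^3(2LV)$, and empirical risk minimization attains it. By continuity, the infimum is the same over the strictly positive centroids that a softmax produces.

## 4 RELATED WORK

The closest work falls into three groups.

### 4.1 Risk Bounds for Transport Losses and Prototypes

The analysis in [13] builds on the Wasserstein loss bound of Frogner et al. [10] and on a comparison between regularized and exact transport due to Zhao and Zhou [21]. The latter is the source of the constant term. Luise et al. [14] studied the smoothness of the quantity in Eq.1, which they call the sharp Sinkhorn distance, and proved consistency of a structured prediction estimator based on it. Margin bounds for Euclidean prototypes go back to Crammer et al. [4].

A factor $\sqrt L$ up to logarithms is what the contraction inequality of Foster and Rakhlin [9] gives once the complexity of one centroid is known. Determining that complexity is the main task here. We know of no later improvement of the bound of [13], and of no lower bound for its problem.

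### 4.2 Stability and Sampling of Entropic Transport

Eckstein and Nutz [8] proved that the entropic value is Lipschitz and the plan is Hölder in the marginals. The value estimate and the square-root estimate in Lemma A.2 are versions of their results. Lipschitz estimates for the plan with exponential constants appear in [6].

Sampling error adapts to the simpler marginal [12, 18], and is dimension-free at fixed regularization [17]. These two effects correspond to the two terms in $K$. Portales et al. [16] treat barycenters with small support. Gonzalez and Mena [11] obtain parametric rates for semi-discrete couplings, with constants that depend on the smallest atom and the regularization. All of these works sample points from fixed marginals. In our problem each observation is an entire marginal, and the estimates must be uniform over dense centroids. We pass from the first setting to the second by Maurey's sampling method [15].

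### 4.3 Codes and Lower Bounds

Briët, Dvir and Gopi [3] connected locally decodable codes with the failure of uniform laws of large numbers. Our lower bound follows this idea and uses the classical line decoder for Reed–Muller codes [19]. The new steps are to implement the decoder by a transport problem and to magnify its output through the regularization. The final statistical argument is of Assouad type [20].

## 5 COMPARISON OF RATES

We take $\|C\|_\infty=1$ and write $n=D/L$. For $c_1\log(2s)\le\lambda\le s$ and $V\ge2Ls^6$, the two theorems give Table 2.

**Table 2:** Minimax excess risk for fixed $\eta$, up to logarithms and $s^{o(1)}$.

| Documents per category | Rate |
|---|---|
| $s\le n\le s\lambda^2$ | $\sqrt{s/n}$ |
| $s\lambda^2\le n\le s^5/\lambda^2$ | $\big(s/(\lambda^2n)\big)^{1/4}$ |
| $n\ge s^5/\lambda^2$ | $s^{3/2}/(\lambda\sqrt n)$ |

**Comparing RWMD against WMD:** Let $\lambda$ be a large constant times $\log s$, let $n\ge s^5$, and let $L$ and $V$ be polynomial in $s$. The minimax excess risk is then $s^{3/2-o(1)}/\sqrt n$ under the RWMD loss, but at most $s^{1/2+o(1)}/\sqrt n$ under the WMD loss. The extra factor $A$ is bounded once $\lambda\ge s$.

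**Observation about small $\lambda$:** If $c_1\log2\le\lambda<c_1\log(2s)$, Theorem 3.2 still applies to documents of $\lfloor e^{\lambda/c_1}/2\rfloor$ words. Exponential dependence on $\lambda$ is therefore necessary in this range.

## 6 CONCLUSION

We have replaced the risk bound of RWMD-CC by one that vanishes with the sample size and is governed by document length. The new bound is nearly minimax in the range of Theorem 3.2. We have not determined the sharp dependence on $\eta$, the exact exponent for small $\kappa$, or the rate for small vocabularies. The lower bound concerns a worst-case metric, and a particular word embedding may allow faster rates.

## A UPPER BOUND

This section proves Theorem 3.1. By (P3), we may assume that costs lie in $[0,1]$ and that the regularization parameter is $\kappa$. We write $W$ for the RWMD and put

$$\ell=\log(2LV),\qquad \omega(t)=t+\min\{Kt/\bar\kappa,\sqrt{t/\bar\kappa}\}.$$

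The function $\omega$ is increasing and concave, with $\omega(0)=0$ and $\omega(\sqrt{K/m})=\sqrt{K/m}\,A(m)$. The main step is the following estimate, in which $L=1$ is allowed.

**Theorem A.1.** *Let $x_1,\dots,x_D$ have at most $s$ words each, and let $\Phi_d:\mathbb R^L\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_\infty$. For independent uniform signs $\xi_d$,*

$$\mathbb E\sup_{\theta\in(\Delta^{\mathcal V})^L}\frac1D\sum_d\xi_d\,\Phi_d\big(W(x_d,\theta_1),\dots,W(x_d,\theta_L)\big)\lesssim\ell^3\Psi .$$

We first study the stability of plans. Let $f,g$ be as in (P1). Since $e^{-f_i}=\sum_jq_je^{g_j-\kappa C_{ij}}$, the oscillation of $f$ on the support of $p$ is at most $\kappa$. For every word $j$ of the vocabulary, define

$$\pi_j(i)=\frac{p_ie^{f_i-\kappa C_{ij}}}{\sum_kp_ke^{f_k-\kappa C_{kj}}},\qquad\nu_i=\frac{p_ie^{f_i}}{\sum_kp_ke^{f_k}}.$$

Then

$$\gamma_{ij}=q_j\pi_j(i),\qquad e^{-\kappa}\nu_i\le\pi_j(i)\le e^\kappa\nu_i.\tag{4}$$

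We also write $I(\gamma)=\mathrm{KL}(\gamma\|p\otimes q)$ and $F(p,q)=W(p,q)+I(\gamma)/\kappa$. By (P1), $\kappa F(p,q)=\langle p,f\rangle+\langle q,g\rangle$.

**Lemma A.2.** *Let $p,p'$ have the same support, of size at most $s$, and put $\delta=\mathrm{TV}(p,p')$. Let $\gamma,\gamma'$ be the plans of $(p,q)$ and $(p',q)$. Then*

$$|F(p,q)-F(p',q)|\le\delta,\qquad\mathrm{TV}(\gamma,\gamma')\le\min\{\delta+\sqrt{\kappa\delta},\ 2K\delta\}.$$

*Proof.* By (P1),

$$0\le E:=\sum_ip_i\,\mathrm{KL}\big(\gamma(\cdot|i)\,\|\,\gamma'(\cdot|i)\big)=\kappa F(p,q)-\kappa F(p',q)+\langle p'-p,f'\rangle.$$

The last term is at most $\kappa\delta$. Together with the symmetric inequality, this gives the bound on $F$, and then $E\le2\kappa\delta$. Pinsker's and Jensen's inequalities give $\mathrm{TV}(\gamma,\gamma')\le\delta+\sqrt{E/2}\le\delta+\sqrt{\kappa\delta}$.

For the linear estimate, move the first marginal along the segment from $p$ to $p'$ in unit time, and restrict all matrices to the supports. The Jacobian of the marginals with respect to the row and column log-scalings has kernel spanned by $(\mathbf 1,-\mathbf 1)$. By the implicit function theorem the plan is differentiable, and

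$$\dot\gamma_{ij}=\gamma_{ij}(\alpha_i-\beta_j)$$

for some $\alpha,\beta$. The row sums $\dot p$ satisfy $\|\dot p\|_1=2\delta$, and the column sums vanish. It suffices to show that $\|\dot\gamma\|_1\le4K\delta$. Below, $p,\gamma,\pi,\nu$ refer to the current point of the segment.

View $\dot\gamma$ as a flow on the bipartite graph of rows and columns. It runs from higher to lower values of the potential $(\alpha,\beta)$, so it is acyclic. It therefore decomposes into simple paths between rows, of total weight $\delta$. Each path has fewer than $2s$ edges, so $\|\dot\gamma\|_1\le2s\delta$.

Next, shift $\alpha,\beta$ by a common constant so that $z_i=p_i\alpha_i$ sums to zero. The column equations read $\beta_j=\sum_i\pi_j(i)\alpha_i$. The row equations then read $z-zP=\dot p$, where $P(k,i)=\sum_j\gamma(j|k)\pi_j(i)$ is a stochastic matrix. By Eq.4, $P(k,i)\ge e^{-\kappa}\nu_i$. Hence $\|zP\|_1\le(1-e^{-\kappa})\|z\|_1$, and so $\|z\|_1\le2e^\kappa\delta$. Finally,

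$$\|\dot\gamma\|_1\le\sum_ip_i|\alpha_i|+\sum_jq_j|\beta_j|\le2\|z\|_1\le4e^\kappa\delta.\qquad\square$$

**Lemma A.3.** *In the setting of Lemma A.2, with $\delta>0$,*

$$|W(p,q)-W(p',q)|\le\min\{2K\delta,\ 6\,\omega(\delta)\log(es/\delta)\}.$$

*Proof.* The first bound follows from Lemma A.2. It implies the second when $\kappa\le1$, because then $K\le e$.

Let $\kappa>1$ and $\rho=\mathrm{TV}(\gamma,\gamma')\ge\delta$. Two distributions on $s$ points at total variation distance $u$ have entropies differing by at most $\psi(u)=u\log(es/u)$ [1]. The function $\psi$ is increasing and concave on $[0,1]$. We have $I(\gamma)=H(p)-\sum_jq_jH(\pi_j)$ and $\sum_jq_j\mathrm{TV}(\pi_j,\pi'_j)=\rho$. Therefore

$$|I(\gamma)-I(\gamma')|\le\psi(\delta)+\psi(\rho)\le2\rho\log(es/\delta).$$

Lemma A.2 gives $\rho/\kappa\le2\omega(\delta)$. The claim follows from $W=F-I/\kappa$. □

**Lemma A.4.** *Let $x$ have at most $s$ words.*

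*(a) For all $q,q'$, $|W(x,q)-W(x,q')|\le3K\,\mathrm{TV}(q,q')$.*

*(b) Let $1\le m\le V$, and let $\theta_l'$ be the empirical distribution of $m$ independent words drawn from $\theta_l$. Then*

$$\Big(\mathbb E\max_{l\le L}|W(x,\theta_l')-W(x,\theta_l)|^2\Big)^{1/2}\lesssim\ell^{3/2}\sqrt{K/m}\,A(m).$$

*Proof.* Take $\pi_j$ from the plan of $(x,q)$. Put $\tilde p=\sum_jq_j'\pi_j$ and $\bar c_j=\sum_i\pi_j(i)C_{ij}\in[0,1]$. The vector $\tilde p$ has the same support as $x$. By (P1), the matrix $q'_j\pi_j(i)$ is the plan of $(\tilde p,q')$. Hence

$$|W(x,q')-W(x,q)|\le|\langle q'-q,\bar c\rangle|+|W(x,q')-W(\tilde p,q')|.\tag{5}$$

Since $\mathrm{TV}(\tilde p,x)\le\mathrm{TV}(q,q')$, Lemma A.3 proves (a).

For (b), take $q=\theta_l$, $q'=\theta'_l$ and $t=\sqrt{K/m}$. Eq.4 gives $\sum_i\max_j\pi_j(i)\le K$. Bounding each coordinate by its standard deviation and using Cauchy–Schwarz,

$$\mathbb E\|\tilde p-x\|_1\le\sum_i\sqrt{x_i\max_j\pi_j(i)/m}\le t.$$

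So $Z_l=\mathrm{TV}(\tilde p,x)+|\langle q'-q,\bar c\rangle|$ has mean at most $t$. Changing one sampled word changes $Z_l$ by at most $2/m$. McDiarmid's inequality and a union bound give $\mathbb E\max_lZ_l^2\lesssim\ell t^2$.

Let $\delta=\mathrm{TV}(\tilde p,x)$. If $\delta<V^{-2}$, the last term of Eq.5 is at most $2K\delta\le2t$. Otherwise $\log(es/\delta)\lesssim\ell$, and concavity gives $\omega(\delta)\le\omega(t)(1+\delta/t)$. In both cases, the right side of Eq.5 is $\lesssim\ell\,\omega(t)(1+Z_l/t)$. This proves (b). □

*Proof of Theorem A.1.* Equip the class of vectors $(\Phi_d(\cdots))_{d\le D}$ with the empirical $L_2$ metric, and let $\mathcal N(\varepsilon)$ be its covering number. Its diameter is at most 1, so the claim is trivial if $D<L$. Otherwise we use Dudley's bound [7] in truncated form: for each $\alpha\ge0$, the expectation is

$$\lesssim\ \alpha+D^{-1/2}\int_{\min\{\alpha,1\}}^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .$$

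Average the square of Lemma A.4(b) over the $D$ documents. For each $\theta$, some realization $\theta'$ is then within

$$\varepsilon_m=c\,\ell^{3/2}\sqrt{K/m}\,A(m)$$

of $\theta$ in this metric, where $c\ge1$ is absolute. There are at most $V^{Lm}$ possible $\theta'$, so $\log\mathcal N(\varepsilon_m)\le Lm\ell$ for $m\le V$. Moreover, $\varepsilon_1\ge1$ and $\varepsilon_{2m}\le\varepsilon_m\le\sqrt2\,\varepsilon_{2m}$.

Let $n=\min\{V,D/L\}$, and let $m_*$ be the largest power of two not exceeding $n$. For $m=2,4,\dots,m_*$, the interval $[\varepsilon_m,\varepsilon_{m/2}]$ contributes $\lesssim\varepsilon_m\sqrt{Lm\ell/D}\lesssim\ell^2\Psi$. There are $O(\ell)$ such intervals.

If $n=D/L$, take $\alpha=\varepsilon_{m_*}\lesssim\ell^{3/2}\Psi$. If $n=V$, take $\alpha=0$. Lemma A.4(a) and a volumetric net give $\mathcal N(\varepsilon)\le(9K/\varepsilon)^{LV}$ for $\varepsilon\le1$. Since $\varepsilon_{m_*}\ge V^{-1/2}$, the remaining interval contributes $\lesssim\varepsilon_{m_*}\sqrt{LV\ell/D}\lesssim\ell^2\Psi$. □

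*Proof of Theorem 3.1.* The loss in Eq.2 is $2\eta$-Lipschitz for $\|\cdot\|_\infty$ in the $L$ distances, and takes values in $[-1,\eta]$. The excess risk is at most $\sup_\Theta(R-\hat R_S)+\sup_\Theta(\hat R_S-R)$. By symmetrization [2] and Theorem A.1, this sum has mean $\lesssim\eta\ell^3\Psi$. One observation changes it by at most $4\eta/D$, so McDiarmid's inequality completes the proof.

By (P4), Theorem A.1 passes to the limit $\lambda\to\infty$. The same argument therefore covers the exact WMD. □

## B LOWER BOUND

This section proves Theorem 3.2. The constants are taken large enough that $\kappa\ge1$ and $K=s$. Thus $A(sm)=1+\min\{s/\kappa,\ m^{1/4}/\sqrt\kappa\}$. Absolute constants and powers of $\log(2s)$ are bounded by $\Lambda^{O(1)}$.

The main step is to construct many documents whose distances to one centroid correlate with a random sign pattern.

**Theorem B.1.** *There are absolute constants $c_3,c_4$ with the following property. Let $m\le s^4$ be a power of two, and let the regularization parameter be $\kappa\ge c_3\log(2s)$. Then there exist*

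- *disjoint word sets $U,U'$ with $|U|+|U'|\le3s^6$, and costs in $[0,1]$ on $U\times U'$;*
- *distinct documents $x_1,\dots,x_k$ on $U$ with at most $s$ words each, where $sm\Lambda^{-c_4}\le k\le sm$;*
- *centroids $\theta^0$ and $\theta^\sigma$, $\sigma\in\{\pm1\}^k$, on $U'$,*

*such that $\Delta_d(\sigma)=W(x_d,\theta^\sigma)-W(x_d,\theta^0)$ is always nonnegative and, for uniform $\sigma$ and every $d$,*

$$\mathbb E\,[\sigma_d\Delta_d(\sigma)]\ge\Lambda^{-c_4}A(sm)/\sqrt m .$$

We need a code and a way to certify an approximate plan.

**Lemma B.2.** *For all sufficiently large $s$, there are integers $Q\le\Lambda$ and $M$, a set of $N=MQ+1\le s/8$ positions, a subset $\mathcal I$ of at least $s\Lambda^{-O(1)}$ positions, and a map $\mathsf c:\{\pm1\}^{\mathcal I}\to\{\pm1\}^N$ with the following property. For each $z\in\mathcal I$, the other positions can be partitioned into blocks $B_{z1},\dots,B_{zM}$ of size $Q$ and given signs $\zeta_{zu}$, so that for uniform $\sigma$,*

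$$\mathbb E\Big[\sigma_z\sum_{\beta=1}^M|S_{z\beta}(\sigma)|\Big]\ge\frac MQ,\qquad\text{where } S_{z\beta}(\sigma)=\sum_{u\in B_{z\beta}}\zeta_{zu}\mathsf c_u(\sigma).$$

*Proof.* Let $r=\lceil\sqrt{\log s/\log\log s}\rceil$, and let $Q$ be the largest power of two with $Q^r\le s/16$. For large $s$ we have $r\ge2$ and $2r\le Q\le\Lambda$. The positions are the points of $\mathbb F_Q^r$, together with one extra position for each of the $M=(Q^r-1)/(Q-1)$ line directions. Choose $J\subset\mathbb F_Q$ of size $\lfloor Q/r\rfloor$, and put $\mathcal I=J^r$. Then $|\mathcal I|\ge s/(16(4r)^r)\ge s\Lambda^{-O(1)}$.

Given $\sigma$, interpolate a polynomial $P$ of individual degrees less than $|J|$ with $P(z)=0$ where $\sigma_z=1$ and $P(z)=1$ where $\sigma_z=-1$. Fix an $\mathbb F_2$-linear map $\chi:\mathbb F_Q\to\mathbb F_2$ with $\chi(1)=1$. Set $\mathsf c_u=(-1)^{\chi(P(u))}$ at the points, and $\mathsf c_u=1$ at the extra positions.

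The total degree of $P$ is at most $Q-2$, so $P$ sums to zero on every line. Let $B_{z\beta}$ be the line through $z$ in direction $\beta$, with $z$ replaced by the extra position $\beta$. Then $\prod_{u\in B_{z\beta}}\mathsf c_u=\sigma_z$.

In each block, choose the signs $\zeta_{zu}$ uniformly subject to having product $-1$. Given $\sigma$, the vector $(\zeta_{zu}\mathsf c_u)_u$ has density $1-\sigma_z\prod_i\xi_i$ with respect to uniform $\xi\in\{\pm1\}^Q$. Put $T=\xi_3+\dots+\xi_Q$, which is even. Averaging over $\xi_1,\xi_2$ gives

$$\mathbb E_{\xi_1,\xi_2}\big[\xi_1\xi_2|\xi_1+\xi_2+T|\big]=\mathbf 1\{T=0\}.$$

Since $4$ divides $Q$, we have $\xi_3\cdots\xi_Q=-1$ when $T=0$. Hence $\mathbb E[\sigma_z|S_{z\beta}|]=\mathbb P(T=0)\ge1/Q$, because $0$ is the most likely of the $Q-1$ values of $T$. Sum over $\beta$, and for each $z$ fix signs that achieve at least the average. □

**Lemma B.3.** *Let $p,q$ be strictly positive, with plan $\gamma$, and let $\gamma^\circ\in\Pi(p,q)$. Suppose that a matrix $G_{ij}=e^{f_i+g_j-\kappa C_{ij}}$ equals $\gamma^\circ$ on the support of $\gamma^\circ$ and has total mass $\epsilon$ elsewhere. Then $\mathrm{TV}(\gamma,\gamma^\circ)\le\sqrt{\epsilon/2}$.*

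*Proof.* By (P1), $\log(\gamma/G)$ is the sum of a row function and a column function. It therefore has the same mean under $\gamma^\circ$ and $\gamma$. The first mean is $-\mathrm{KL}(\gamma^\circ\|\gamma)$. The second is at least $-\log(1+\epsilon)$ by Jensen's inequality. Now apply Pinsker's inequality. □

*Proof of Theorem B.1.* Suppose first that $s$ is below an absolute constant. Take $k=1$, a one-word document, and two centroid words at costs $0$ and $1$. Put $\theta^0$ and $\theta^{-1}$ on the first word and $\theta^{+1}$ on the second. The expectation is $1/2$, which suffices for large $c_4$. From now on $s$ is large, and we use the code of Lemma B.2.

**Step 1: the centroids.** Let $k=m|\mathcal I|$, and split $\sigma$ into messages $\sigma^1,\dots,\sigma^m\in\{\pm1\}^{\mathcal I}$. Put

$$v=\frac1{36\sqrt m},\quad w=\frac1{2N},\quad n=\Big\lfloor\min\Big\{\frac s2,\sqrt m,\sqrt\kappa\,m^{1/4}\Big\}\Big\rfloor,\quad\mu=\frac1{6n-2}.$$

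Let $\mathsf H$ be an $m\times m$ Hadamard matrix. For each position $u$, define $X_u\in\mathbb R^m$ by $(\mathsf HX_u)_h=v\,\mathsf c_u(\sigma^h)$ for $h\le m$. Then $\|X_u\|_2=v$, so $\|X_u\|_1\le1$.

The set $U'$ contains a word $(u,j,e)$ for each position $u$, index $j\le m$ and sign $e$. With $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$, set

$$\theta^\sigma(u,j,e)=w\Big((eX_{uj})_++\frac{1-\|X_u\|_1}{2m}\Big).$$

The words of each position have total mass $w$. The set $U'$ also contains words $b_1,\dots,b_{n-1}$ of mass $3\mu$ and a word $b_n$ of mass $2\mu$. These carry the remaining mass $1/2$. The centroid $\theta^0$ is defined in the same way with every $X_u=0$.

**Step 2: the documents.** Fix an index $d=(h,z)$, with $h\le m$ and $z\in\mathcal I$. For each block $\beta$, form two groups $\Gamma=(\beta,\pm)$. They consist of the words $(u,j,e)$ with $u\in B_{z\beta}$ and $e\,\mathsf H_{hj}\zeta_{zu}=\pm1$. Under $\theta^\sigma$, such a group has mass $w_\Gamma+o_\Gamma$, where

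$$w_\Gamma=wQ/2,\qquad o_\Gamma=\pm\,wv\,S_{z\beta}(\sigma^h)/2 .$$

The words of position $z$ form one more group, with $w_\Gamma=w$ and $o_\Gamma=0$. The total surplus equals the total deficit:

$$t:=\sum_\Gamma(o_\Gamma)_+=\sum_\Gamma(o_\Gamma)_-=\frac{wv}2\sum_\beta|S_{z\beta}(\sigma^h)|\le\frac v4.\tag{6}$$

The document $x_d$ uses fresh words: $a_1$ of mass $2\mu$, then $a_2,\dots,a_n$ of mass $3\mu$, and one word $a_\Gamma$ of mass $w_\Gamma$ per group. It does not depend on $\sigma$, and it has $n+2M+1\le s$ words. Thus $|U|\le s^6$ and $|U'|\le s^5$.

Costs from the words of $x_d$ will be constant on each group. By (P2), we may treat a group as a single word $b_\Gamma$. The following table defines the costs and a coupling $\gamma^\circ$.

| Pair | Cost | Mass in $\gamma^\circ$ |
|---|---|---|
| $(a_i,b_i)$, $i\le n$ | $0$ | $2\mu-t$ |
| $(a_{i+1},b_i)$, $i<n$ | $(\log2)/\kappa$ | $\mu+t$ |
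| $(a_\Gamma,b_\Gamma)$ | $0$ | $w_\Gamma-(o_\Gamma)_-$ |
| $(a_1,b_\Gamma)$ | $1/4$ | $(o_\Gamma)_+$ |
| $(a_\Gamma,b_n)$ | $1/4$ | $(o_\Gamma)_-$ |
| any other | $1$ | $0$ |

The marginals are correct by Eq.6. We have $t\le\mu$ and $|o_\Gamma|\le w_\Gamma/2$, and the sums $S_{z\beta}$ are integers. Hence all nonzero masses lie in $[s^{-4},1]$. The surplus $t$ is charged at every link of the chain $a_1,b_1,\dots,a_n,b_n$, which gives

$$\langle\gamma^\circ,C\rangle=\frac{(n-1)\mu\log2}\kappa+\Xi t,\qquad\Xi=\frac12+\frac{(n-1)\log2}\kappa.\tag{7}$$

Here $\Xi\gtrsim1+n/\kappa\gtrsim A(sm)$. For the last inequality, note that $A(sm)\le2$ whenever $\sqrt m<\sqrt\kappa\,m^{1/4}$.

**Step 3: the coupling is close to the plan.** The support of $\gamma^\circ$ is a forest. On it we can therefore solve

$$f(a)+g(b)=\kappa C_{ab}+\log\gamma^\circ_{ab},$$

with $f(a_1)=0$, and with $f(a_\Gamma)=0$ whenever $o_\Gamma=0$. Along the chain,

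$$f(a_{i+1})-f(a_i)=\log\frac{2\mu+2t}{2\mu-t}\in[0,3t/\mu].$$

It follows that $0\le f(a_i)\le18n^2t\le\kappa/8$ and $g(b_i)\le0$. Up to additive errors $O(\log s)$, the remaining values are

$$f(a_\Gamma)=-g(b_\Gamma)=\begin{cases}-\kappa/4,&o_\Gamma>0,\\0,&o_\Gamma=0,\\\kappa/4+f(a_n),&o_\Gamma<0.\end{cases}$$

Consider a pair outside the support. If its cost is 1, then $f+g\le5\kappa/8+O(\log s)$. Otherwise its cost is $1/4$, and it is either $(a_1,b_\Gamma)$ with $o_\Gamma\le0$ or $(a_\Gamma,b_n)$ with $o_\Gamma\ge0$. In these cases $f+g\le O(\log s)$. There are at most $s^2$ pairs, so Lemma B.3 applies with $\epsilon\le s^{O(1)}e^{-\kappa/4}$. For large $c_3$, the RWMD is therefore within $s^{-5}$ of Eq.7.

**Step 4: the correlation.** The centroid $\theta^0$ corresponds to $t=0$, so $|\Delta_d(\sigma)-\Xi t|\le2s^{-5}$. If $t=0$, the two merged problems coincide and $\Delta_d(\sigma)=0$. If $t>0$, then $t\ge s^{-4}$ and $\Delta_d(\sigma)>0$. Finally, Lemma B.2, Eq.6 and $wM\ge1/(4Q)$ give

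$$\mathbb E[\sigma_d\Delta_d(\sigma)]\ge\frac{\Xi v}{8Q^2}-2s^{-5}\ge\frac{\Xi v}{16Q^2}\ge\frac{A(sm)}{\Lambda^{O(1)}\sqrt m}.$$

The middle step uses $v\ge1/(36s^2)$ and $Q^2\le s$. □

*Proof of Theorem 3.2.* By (P3), assume $\|C\|_\infty=1$. Let $m$ be the largest power of two not exceeding $\min\{D/(Ls),s^4\}$. Then $A(D/L)\le2A(sm)$, so

$$\Psi\le2\sqrt{Ls/D}\,A(sm).\tag{8}$$

**The metric.** Take $L'=\lfloor L/2\rfloor$ disjoint copies of the construction of Theorem B.1 with parameter $\kappa/2$. At least one word of the vocabulary remains unused. If $a\in U$ and $b\in U'$ lie in the same copy and have cost $C'_{ab}$ there, give them distance $(1+C'_{ab})/2$. Give all other pairs of distinct words distance 1. This is a metric, since all nonzero distances lie in $[1/2,1]$.

By (P3), the differences $\Delta_d$ are halved. Replacing $\kappa$ by $\kappa/2$ does not decrease $A(sm)$, so the correlations are at least

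$$\Delta_*=\tfrac12\Lambda^{-c_4}A(sm)/\sqrt m.$$

**The distributions.** Let $\sigma\in\{\pm1\}^{L'\times k}$ be uniform, and let $\varepsilon\in(0,1]$ be chosen below. Draw a document uniformly from the $kL'$ documents $x_{jd}$, where $j$ indexes the copy. Label it $2j$ with probability $(1-\varepsilon\sigma_{jd})/(\eta+1)$, and $2j-1$ otherwise.

For arbitrary centroids, put $\Delta_{jd}(\theta)=W(x_{jd},\theta_{2j})-W(x_{jd},\theta_{2j-1})$. The loss is at least $\eta\Delta_{jd}$ for label $2j$, and at least $-\Delta_{jd}$ for label $2j-1$. Consequently,

$$R(\theta)\ge-\frac\varepsilon{kL'}\sum_{j,d}\sigma_{jd}\Delta_{jd}(\theta).\tag{9}$$

Now take $\theta_{2j-1}=\theta^0$ and $\theta_{2j}=\theta^{\sigma_j}$ in copy $j$. If $L$ is odd, put $\theta_L$ on an unused word. Centroids outside a document's copy are at distance 1 from it, and $\Delta_{jd}\ge0$. So Eq.9 is an equality for this choice, and

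$$\mathbb E\inf_\theta R(\theta)\le-\varepsilon\Delta_*.\tag{10}$$

**What the sample reveals.** Let $\bar\sigma_{jd}=\mathbb E[\sigma_{jd}\mid S]$. Given the sequence of sampled documents, these variables are independent and centered. Let $P_\pm$ be the conditional laws of the labels observed at $x_{jd}$ when $\sigma_{jd}=\pm1$. The conditional second moment of $\bar\sigma_{jd}$ is

$$\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.$$

The right side is subadditive over independent observations. For one observation it is at most $\sum(P_+-P_-)^2/(P_++P_-)=2\varepsilon^2/\eta$. Hence

$$\mathbb E\,\bar\sigma_{jd}^2\le\rho^2,\qquad\text{where }\rho=\varepsilon\sqrt{2D/(kL')}.$$

**What an algorithm can gain.** Fix a copy $j$. By (P2), all words outside it can be merged, which leaves at most $4s^6$ words. Apply Theorem A.1 with one centroid. For every $T\subseteq\{1,\dots,k\}$, since $|T|\le sm$,

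$$\mathbb E\sup_q\sum_{d\in T}\xi_dW(x_{jd},q)\le B\sqrt{|T|},\qquad B=\Lambda^{O(1)}\sqrt s\,A(sm).$$

We symmetrize each of the two terms of $\Delta_{jd}$, conditionally on the sampled documents. We then write $|\bar\sigma_{jd}|=\int_0^1\mathbf 1\{|\bar\sigma_{jd}|>u\}\,du$, and use Jensen's and Markov's inequalities:

$$\begin{aligned}\mathbb E\sup_\theta\sum_d\bar\sigma_{jd}\Delta_{jd}(\theta)&\le4\,\mathbb E\sup_q\sum_d\xi_d|\bar\sigma_{jd}|\,W(x_{jd},q)\\&\le4B\int_0^1\mathbb E\sqrt{\#\{d:|\bar\sigma_{jd}|>u\}}\,du\\&\le4B\int_0^1\sqrt{k\rho/u}\,du=8B\sqrt{k\rho}.\end{aligned}$$

The output $\hat\theta$ is independent of $\sigma$ given $S$. Eq.9 and Eq.10 therefore yield

$$\mathbb E\Big[R(\hat\theta)-\inf_\theta R(\theta)\Big]\ge\varepsilon\big(\Delta_*-8B\sqrt{\rho/k}\big).$$

Since $k\ge sm\Lambda^{-c_4}$, we have $B/\sqrt k\le\Lambda^{O(1)}\Delta_*$. Choose $\rho=\Lambda^{-c}$, with an absolute $c$ so large that the bracket is at least $\Delta_*/2$. This determines $\varepsilon=\rho\sqrt{kL'/(2D)}$, which is at most 1 because $k\le sm\le D/L$. The excess risk, averaged over $\sigma$, is then at least

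$$\varepsilon\Delta_*/2\ge\Lambda^{-O(1)}\sqrt{Ls/D}\,A(sm).$$

Some $\sigma$ attains at least this average, and Eq.8 completes the proof. □

## REFERENCES

[1] K. Audenaert. 2007. A Sharp Continuity Estimate for the von Neumann Entropy. *Journal of Physics A* 40, 8127–8136.

[2] P. Bartlett and S. Mendelson. 2002. Rademacher and Gaussian Complexities: Risk Bounds and Structural Results. *Journal of Machine Learning Research* 3, 463–482.

[3] J. Briët, Z. Dvir, and S. Gopi. 2016. Outlaw Distributions and Locally Decodable Codes. arXiv:1609.06355.

[4] K. Crammer, R. Gilad-Bachrach, A. Navot, and N. Tishby. 2002. Margin Analysis of the LVQ Algorithm. In *Neural Information Processing Systems*.

[5] M. Cuturi. 2013. Sinkhorn Distances: Lightspeed Computation of Optimal Transport. In *Neural Information Processing Systems*.

[6] G. Deligiannidis, V. De Bortoli, and A. Doucet. 2024. Quantitative Uniform Stability of the Iterative Proportional Fitting Procedure. *Annals of Applied Probability* 34.

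[7] R. Dudley. 1967. The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes. *Journal of Functional Analysis* 1, 290–330.

[8] S. Eckstein and M. Nutz. 2022. Quantitative Stability of Regularized Optimal Transport and Convergence of Sinkhorn's Algorithm. arXiv:2110.06798.

[9] D. Foster and A. Rakhlin. 2019. $\ell_\infty$ Vector Contraction for Rademacher Complexity. arXiv:1911.06468.

[10] C. Frogner, C. Zhang, H. Mobahi, M. Araya-Polo, and T. Poggio. 2015. Learning with a Wasserstein Loss. In *Neural Information Processing Systems*.

[11] T. Gonzalez and G. Mena. 2026. Statistical Rates for Entropic Optimal Transport in the Discrete to SubGaussian Regime. arXiv:2609.26647.

[12] M. Groppe and S. Hundrieser. 2023. Lower Complexity Adaptation for Empirical Entropic Optimal Transport. arXiv:2306.13580.

[13] C. Li, J. Ouyang, and X. Li. 2019. Classifying Extremely Short Texts by Exploiting Semantic Centroids in Word Mover's Distance Space. In *The World Wide Web Conference*.

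[14] G. Luise, A. Rudi, M. Pontil, and C. Ciliberto. 2018. Differential Properties of Sinkhorn Approximation for Learning with Wasserstein Distance. arXiv:1805.11897.

[15] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

[16] L. Portales, E. Pauwels, and E. Cazelles. 2025. Sample Complexity of Optimal Transport Barycenters with Discrete Support. arXiv:2505.21274.

[17] P. Rigollet and A. Stromme. 2022. On the Sample Complexity of Entropic Optimal Transport. arXiv:2206.13472.

[18] A. Stromme. 2023. Minimum Intrinsic Dimension Scaling for Entropic Optimal Transport. arXiv:2306.03398.

[19] S. Yekhanin. 2012. Locally Decodable Codes. *Foundations and Trends in Theoretical Computer Science* 6, 139–255.

[20] B. Yu. 1997. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 423–435.

[21] P. Zhao and Z.-H. Zhou. 2018. Label Distribution Learning by Optimal Transport. In *AAAI Conference on Artificial Intelligence*.
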